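# Synaptic Channel Modeling with Receptor Competition: Modal Solution and Decay Rates for Any Number of Molecules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synaptic diffusive molecular communication (DMC), neurotransmitters compete for a finite number of receptors. Existing modal solutions for the tripartite synapse neglect this competition. In this paper, we consider $N$ molecules and $M$ two-state receptors, each holding at most one molecule, in a bounded Lipschitz cleft with linear uptake and spillover. For positive unbinding rates and a square-integrable release density, we derive an exact modal series for the joint molecule densities, without a mean-field approximation. The first term of the resulting channel impulse response (CIR) is the competition-free solution. Our main result locates the decay rates of this series. For all $k$ and $n$, the $n$-th slowest rate of $k$ competing molecules is at least $(1+\varepsilon)^{-1}$ times the $n$-th smallest sum of $k$ single-molecule rates. The constant $\varepsilon$ is independent of $k$, $n$, and $N$, and is below $1.2\times10^{-4}$ for the default parameters of Lotter, Ahmadzadeh, and Schober. We also prove a reverse bound, which is effective when molecules in the modes concerned rarely claim the same receptor. If uptake is present, the tail of the CIR is, to any prescribed exponential order, a sum of exponentials with polynomial coefficients whose rates belong to a finite list independent of $N$. The amplitudes and error constants depend on $N$ and are not obtained in closed form.

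## I. Introduction

Chemical synapses are natural DMC systems. Neurotransmitters (NTs) diffuse across the synaptic cleft, bind reversibly to postsynaptic receptors, and are cleared by the presynaptic neuron, by glial cells, or by spillover. The speed of clearance determines the inter-symbol interference. Hence, a channel model should describe both the received signal and the rates at which it decays.

Lotter, Ahmadzadeh, and Schober [1, Prop. 1] obtained the Green's function of a cuboid tripartite synapse as a series of decaying exponentials. A cylindrical cleft was treated in [2], and Laplace domain expansions for reversible binding in general domains were given in [3]. These results concern one molecule or, as in [4], independent molecules. However, an occupied receptor cannot bind a second NT, and the impact of this constraint was left open in [1].

Receptor occupancy has since been addressed by approximate models. In [5], it enters through a nonlinear boundary condition for the mean concentration, which is solved iteratively. In [6], a space-independent master equation is used, with a binding rate computed from that mean concentration. Neither approach yields the modes of the underlying particle system.

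In this paper, we extend the modal solution of [1] to competing NTs. We admit any bounded Lipschitz cleft and any placement of individual receptors. We retain two-state kinetics and linear uptake, and we assume positive unbinding rates and a square-integrable release density. Our contributions are:

1. An exact modal series for the joint NT densities, which reduces to the solution of [1] in the cuboid without competition (Proposition 1).
2. A two-sided comparison of its rates with sums of single-molecule rates (Proposition 2). The lower bound on the rates does not deteriorate with the number of NTs or the index of the mode.
3. A finite expansion of the tail of the CIR (Proposition 3). In the presence of uptake, and if all receptors are saturable, its length at any given order is bounded independently of the number of NTs.

The second result is the main one. The closest earlier results known to us bound the spectral gap of zero-range processes [7], [8], that is, only the first nonzero eigenvalue. For diffusions in strongly convex potentials, E. Milman [9] compared every eigenvalue with the Gaussian case, and Klartag and Putterman [10] proved a related monotonicity along the heat flow. We adapt the log-convexity argument of [10] to a fixed number of interacting particles. In doing so, we use a Bochner-type computation in the spirit of [7], the representation of many-particle energies in [8, Lemma 11], and an idea from $L^2$ proofs of Prékopa's theorem [11].

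Section II introduces the system model. Section III presents its solution, and Section IV analyzes the decay rates. Section V concludes the paper, and the longer proofs are collected in the Appendix.

## II. System Model

### A. Geometry and Assumptions

The cleft is a bounded, connected Lipschitz domain $\Omega\subset\mathbb R^3$ with surface measure $\sigma$, and $D>0$ is the diffusion coefficient. Presynaptic and glial uptake are described by a bounded coefficient $\kappa_u\ge0$ on $\partial\Omega$. Spillover is modeled by a possibly empty, perfectly absorbing set $S\subset\partial\Omega$.

Binding takes place on disjoint sets $\Gamma_0,\dots,\Gamma_M\subset\partial\Omega\setminus S$. These have positive area, except that $\Gamma_0$ may be empty. The binding coefficient $\kappa_a$ is bounded, positive on these sets, and zero elsewhere. All sets and coefficients are Borel. We assume the following.

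- **A1)** The coefficients do not depend on time, free NTs diffuse independently, and uptake does not saturate.
- **A2)** For $1\le j\le M$, the set $\Gamma_j$ is one receptor. While occupied, it binds no further NT. It releases its NT at rate $\kappa_{d,j}>0$, at a point of $\Gamma_j$ drawn with density proportional to $\kappa_a$.
- **A3)** The surface $\Gamma_0$ does not saturate. An NT bound to it is released at rate $\kappa_{d,0}>0$ at the point where it bound.

The surface $\Gamma_0$ is included so that the model of [1] is the special case $M=0$. If all receptors are saturable, then $\Gamma_0=\emptyset$. We set $\kappa_*=\infty$ in that case, and $\kappa_*=\kappa_{d,0}$ otherwise.

### B. Dynamics of One Molecule

The bound states form the set $B=\Gamma_0^b\sqcup\{1,\dots,M\}$, where $\Gamma_0^b$ is a copy of $\Gamma_0$. Let $\pi y\in B$ be the state reached by binding at $y$. We equip $X=\Omega\sqcup B$ with the measure $\nu$ that equals volume on $\Omega$, equals $(\kappa_a/\kappa_{d,0})\sigma$ on $\Gamma_0^b$, and gives receptor $j$ the mass
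$$m_j=\frac1{\kappa_{d,j}}\int_{\Gamma_j}\kappa_a\,d\sigma .$$

Let $g\in L^2(X)$ have a restriction to $\Omega$ that lies in $H^1(\Omega)$ and has zero trace on $S$. For $y\in\partial\Omega$, $g(y)$ denotes this trace. If the receptors in $J\subset\{1,\dots,M\}$ are blocked, the energy of $g$ is
$$\mathcal E^J(g)=D\int_\Omega|\nabla g|^2+\int_{\partial\Omega}\kappa_ug^2\,d\sigma+\sum_{j\in\{0,\dots,M\}\setminus J}\int_{\Gamma_j}\kappa_a\big(g(y)-g(\pi y)\big)^2d\sigma. \tag{1}$$
We write $\mathcal E=\mathcal E^\emptyset$ and use the same symbol for a quadratic form and its bilinear form.

The density $\rho$ of a single NT with respect to $\nu$ satisfies $\frac d{dt}\int\rho g\,d\nu+\mathcal E(\rho,g)=0$. This is the weak form of
$$\partial_t\rho=D\Delta\rho\ \text{ in }\Omega,\qquad -D\partial_n\rho=\kappa_u\rho+\kappa_a(\rho-\rho\circ\pi)\ \text{ on }\partial\Omega\setminus S,$$
together with the mass balance of the bound states. On $\Gamma_0$, the term $\kappa_a\,\rho\circ\pi$ is $\kappa_{d,0}$ times the bound surface density. Thus, we recover the backreaction boundary condition of [1].

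### C. Receptor Competition

Let $X_k\subset X^k$ be the set of configurations in which no receptor appears twice, and let $J(\zeta)$ be the set of receptors appearing in a configuration $\zeta$. Put $\nu_k=\nu^{\otimes k}/k!$. The symmetric functions in $L^2(X_k,\nu_k)$ form a Hilbert space $\mathcal H_k$ with inner product $\langle\cdot,\cdot\rangle$. The energy of $k$ competing NTs is
$$E_k(f)=\int_{X_{k-1}}\mathcal E^{J(\zeta)}\big(f(\cdot,\zeta)\big)\,d\nu_{k-1}(\zeta). \tag{2}$$
Its domain $V_k$ consists of the functions that, in each coordinate lying in $\Omega$, have a square-integrable gradient and zero trace on $S$. By the trace inequality, the norm $(E_k(f)+\|f\|^2)^{1/2}$ is equivalent to the Sobolev norm. Hence, $E_k$ is closed and defines a self-adjoint operator $L_k\ge0$.

Let $x_i(t)$ be the states of the NTs remaining at time $t$. Their joint densities $\rho_k$ are defined by $\mathbb E\sum_{|I|=k}g(x_I(t))=\langle\rho_k(t),g\rangle$, where $I$ runs over the $k$-element sets of these NTs. Such a set moves according to (2), except that binding is also prevented at receptors held by NTs outside the set. This gives
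$$\frac d{dt}\langle\rho_k,g\rangle+E_k(\rho_k,g)=b_k(\rho_{k+1},g),\qquad g\in V_k,\quad 1\le k\le N, \tag{3}$$
where $\rho_{N+1}=0$ and
$$b_k(f,g)=\int_{X_{k-1}}\sum_{j\ge1,\ j\notin J(\zeta)}m_j\int_{\Gamma_j}\kappa_a\,f(y,j,\zeta)\big(g(y,\zeta)-g(j,\zeta)\big)\,d\sigma(y)\,d\nu_{k-1}(\zeta).$$
The form $b_k$ is bounded on $V_{k+1}\times V_k$, again by the trace inequality.

Hierarchies of this type are standard for diffusion-controlled reactions [12], and we take (3) as the mathematical definition of the channel. Replacing $\rho_2(y,j)$ by $\rho_1(y)\rho_1(j)$ would give a saturation boundary condition of the kind used in [5]. We make no such replacement.

### D. Particle Release and CIR

At $t=0$, $N$ NTs are released independently with probability density $p_0\in L^2(\Omega)$, which we extend by zero to $B$. Thus,
$$\rho_k(0)=\frac{N!}{(N-k)!}\,p_0^{\otimes k}. \tag{4}$$
Solutions are sought in $C([0,T];\mathcal H_k)\cap L^2(0,T;V_k)$ for every $T>0$. We denote the number of bound NTs by $R(t)$. The CIR is $h(t)=\mathbb E R(t)=\int_B\rho_1(t)\,d\nu$.

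## III. Analytical Channel Model

### A. Joint Molecule Densities

Let $G(\mu_1,\dots,\mu_r;t)$ be the convolution on $[0,\infty)$ of the functions $e^{-\mu_it}$. For distinct rates,
$$G(\mu_1,\dots,\mu_r;t)=\sum_i\frac{e^{-\mu_it}}{\prod_{l\ne i}(\mu_l-\mu_i)}.$$

**Proposition 1.** *In the model of Section II, each $L_k$ has an orthonormal basis of eigenfunctions $\psi_{k,n}$ with eigenvalues $\mu_{k,n}\ge0$. For each $k$, only finitely many of these lie below any given $\Lambda<\kappa_*$. The unique solution of (3), (4) is*
$$\rho_k(t)=\sum_{l=k}^N\binom Nl\sum_{n_k,\dots,n_l}c_{l,n_l}\Bigg[\prod_{i=k}^{l-1}b_i(\psi_{i+1,n_{i+1}},\psi_{i,n_i})\Bigg]G(\mu_{k,n_k},\dots,\mu_{l,n_l};t)\,\psi_{k,n_k}, \tag{5}$$
*where $c_{l,n}=\int_{\Omega^l}\psi_{l,n}\,p_0^{\otimes l}\,dx$. The partial sums over $n_k,\dots,n_l\le n$ converge in $\mathcal H_k$, uniformly on bounded time intervals.*

*Proof:* See Appendix A. ∎

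We abbreviate the single-molecule modes as $\phi_n=\psi_{1,n}$ and $\lambda_n=\mu_{1,n}$. Appendix A shows that there is a smallest rate, and we label it $\lambda_1$. If $\kappa_u$ is not zero almost everywhere or $S$ has positive area, then (1) vanishes only for $g=0$, so $\lambda_1>0$.

**Remark 1.** The term $l=1$ of $\rho_1$ is obtained by applying the Green's function $\sum_n\phi_n(x)\phi_n(x_0)e^{-\lambda_nt}$ to $Np_0$. For $M=0$, all other terms vanish. If, in addition, the cleft and its coefficients are those of [1], with $\kappa_d>0$, this is the Green's function of [1, Prop. 1]. Its rates are
$$\lambda_n^{m,p}=D\big((\alpha_n^{m,p})^2+\beta_m^2+\gamma_p^2\big), \tag{6}$$
with the wavenumbers defined there. We count $\alpha=0$ whenever it yields an eigenfunction.

### B. CIR and Receptor Statistics

**Corollary 1.** *Integrating (5) term by term yields the CIR, the mean number $N-\int_X\rho_1\,d\nu$ of removed NTs, and the distribution*
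$$\Pr\{R(t)=r\}=\sum_{k=r}^N(-1)^{k-r}\binom kr\langle\rho_k(t),\mathbf 1_{B^k}\rangle,\qquad 1\le r\le N.$$

*Proof:* These integrals are bounded functionals on $\mathcal H_k$. Since $\langle\rho_k,\mathbf 1_{B^k}\rangle=\mathbb E\binom Rk$, the formula is the inclusion–exclusion principle. ∎

## IV. CIR Decay Rate

The rates in (5) do not depend on $N$, but they are defined by many-particle eigenvalue problems. We now bound them by single-molecule quantities.

### A. Comparison with Independent Molecules

The modes of $k$ independent NTs are the symmetrized products of $\phi_{n_1},\dots,\phi_{n_k}$. We call them *product modes*, with rates $\lambda_{n_1}+\dots+\lambda_{n_k}$. Define the possibly infinite counts
$$\mathcal N_k(\Lambda)=\#\{n:\mu_{k,n}<\Lambda\},\qquad \mathcal N_k^0(\Lambda)=\#\{n_1\le\dots\le n_k:\lambda_{n_1}+\dots+\lambda_{n_k}<\Lambda\}.$$
Let $\bar g_j$ be the $\kappa_a$-weighted mean of $g$ over $\Gamma_j$, and let $\varepsilon\ge0$ be the smallest constant such that
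$$\sum_{j=1}^M\int_{\Gamma_j}\kappa_a(g-\bar g_j)^2\,d\sigma\le\varepsilon D\int_\Omega|\nabla g|^2\qquad\text{for all }g\in H^1(\Omega). \tag{7}$$
It is finite by the trace and Poincaré inequalities, and we estimate it in Section IV-C.

**Proposition 2.** *In the model of Section II, for every $k\ge1$ and $\Lambda>0$,*
$$\mathcal N_k^0\big((1-\delta)\Lambda\big)\le\mathcal N_k(\Lambda)\le\mathcal N_k^0\big((1+\varepsilon)\Lambda\big), \tag{8}$$
*where*
$$\delta=\binom k2\sum_{j=1}^Mq_j^2,\qquad q_j=m_j\sum_{n:\ \lambda_n<\Lambda-(k-1)\lambda_1}\phi_n(j)^2 .$$
*In particular, suppose $\Gamma_0=\emptyset$, and list both the $\mu_{k,n}$ and the product mode rates $\Lambda_{k,n}$ in increasing order with multiplicity. Then*
$$\mu_{k,n}\ge\frac{\Lambda_{k,n}}{1+\varepsilon}\qquad\text{for all }k,n\ge1. \tag{9}$$

*Proof:* See Appendices B and C. ∎

**Remark 2.** Both inequalities in (8) are equalities for $M=0$. The left one is perturbative. If $q_j\le c/M$ for all $j$, then $\delta\le c^2k^2/(2M)$, and the bound is void for $\delta\ge1$. The right one needs no smallness condition and holds also for $k\gg M$. Competition removes both transitions and states, so it lowers both the numerator and the denominator of the Rayleigh quotient. The right inequality is therefore not a consequence of monotonicity of the energy.

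For the slowest rate, the upper bound can be made effective for large $k$ as well.

**Corollary 2.** *Let $\theta_k$ be the largest sum of at most $k-1$ of the numbers $m_j\phi_1(j)^2$, and suppose $\theta_k<1$. Then*
$$\frac{k\lambda_1}{1+\varepsilon}\le\inf_n\mu_{k,n}\le\frac{k\lambda_1}{1-\theta_k}.$$

*Proof:* The lower bound follows from (8). Let $Z_k=\int_{X_k}(\phi_1^{\otimes k})^2\,d\nu^{\otimes k}$. Integrating over the last coordinate gives $Z_k\ge(1-\theta_k)Z_{k-1}$, and hence $Z_k>0$. The restriction $f$ of $\phi_1^{\otimes k}$ to $X_k$ has $\|f\|^2=Z_k/k!$ and $E_k(f)\le\lambda_1Z_{k-1}/(k-1)!$. Its Rayleigh quotient gives the upper bound. ∎

### B. Tail of the CIR

**Proposition 3.** *Let $0<\Lambda<\kappa_*$ differ from all $\mu_{k,n}$ with $k\le N$. Then*
$$h(t)=\sum_{\mu<\Lambda}P_\mu(t)e^{-\mu t}+O(e^{-\Lambda t}),\qquad t\to\infty, \tag{10}$$
*where $\mu$ runs over the distinct eigenvalues of $L_1,\dots,L_N$. The degree of the polynomial $P_\mu$ is less than the number of these operators having $\mu$ as an eigenvalue. If $\lambda_1>0$ and $(1+\varepsilon)\Lambda<\kappa_*$, the rates in (10) belong to a list that is independent of $N$ and has at most*
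$$\sum_{1\le k<(1+\varepsilon)\Lambda/\lambda_1}\mathcal N_k^0\big((1+\varepsilon)\Lambda\big)<\infty \tag{11}$$
*entries. The polynomials and the implied constant may depend on $N$.*

*Proof:* We show by downward induction that $\rho_k$ is the sum of two parts. The first is an exponential polynomial with coefficients in $V_k$, whose rates and degrees are as stated for the operators $L_k,\dots,L_N$. The second is a remainder $r$ with
$$e^{\Lambda t}r\in L^2(0,\infty;V_k)\cap L^\infty(0,\infty;\mathcal H_k).$$
This is trivial for $\rho_{N+1}=0$. If it holds for $\rho_{k+1}$, the right-hand side of (3) is an exponential polynomial with coefficients in the dual space $V_k'$, plus a remainder $F$ with $e^{\Lambda t}F\in L^2(0,\infty;V_k')$. By Proposition 1, $\Lambda$ is not in the spectrum of $L_k$. We split (3) into its spectral parts above and below $\Lambda$.

Above $\Lambda$, the form of $L_k-\mu$ is coercive for every $\mu\le\Lambda$. The exponential polynomial therefore has a particular solution with the same rates and degrees. After subtracting it, the rest satisfies $(e^{\Lambda t}r)'+(L_k-\Lambda)e^{\Lambda t}r=e^{\Lambda t}F$. Testing with $e^{\Lambda t}r$ gives the required bounds.

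Below $\Lambda$, there are finitely many scalar equations with left-hand side $u'+\mu u$. Solving one of them adds a multiple of $e^{-\mu t}$ and raises by one only the degree of the terms with rate $\mu$. The scalar remainder can be taken as $r(t)=-\int_t^\infty e^{-\mu(t-s)}F(s)\,ds$. Young's inequality gives $e^{\Lambda t}r\in L^2\cap L^\infty$.

This proves (10). The bound (11) follows from (8), because every product mode of $k$ NTs has rate at least $k\lambda_1$. ∎

The slowest terms have exactly the single-molecule rates, and their amplitudes follow from a finite recursion.

**Corollary 3.** *Let $0<\Lambda<\min\{\kappa_*,2\lambda_1/(1+\varepsilon)\}$ differ from all $\lambda_n$. Then, for every $N$,*
$$h(t)=\sum_{\lambda_n<\Lambda}A_ne^{-\lambda_nt}+O(e^{-\Lambda t}),\qquad A_n=\Big(\int_B\phi_n\,d\nu\Big)\sum_{l=1}^N\binom Nl\int_{\Omega^l}g_{n,l}\,p_0^{\otimes l}\,dx .$$
*Here, $g_{n,1}=\phi_n$, and $g_{n,l+1}\in V_{l+1}$ is the unique solution of*
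$$E_{l+1}(f,g_{n,l+1})-\lambda_n\langle f,g_{n,l+1}\rangle=b_l(f,g_{n,l})\qquad\text{for all }f\in V_{l+1}. \tag{12}$$

*Proof:* By (8), the spectrum of $L_l$ lies in $[2\lambda_1/(1+\varepsilon),\infty)$ for $l\ge2$. Hence, (12) is coercive. Moreover, the preceding proof shows that $\rho_2,\dots,\rho_N$ and the spectral part of $\rho_1$ above $\Lambda$ are $O(e^{-\Lambda t})$. By (3) and (12), the function $u(t)=\sum_l\langle\rho_l(t),g_{n,l}\rangle$ satisfies $u'=-\lambda_nu$. Thus, $\langle\rho_1(t),\phi_n\rangle=u(0)e^{-\lambda_nt}+O(e^{-\Lambda t})$, and (4) gives $u(0)$. ∎

### C. The Cuboid Cleft

**Proposition 4.** *Let $\Omega$ be a cuboid of width $l_x$. Suppose the receptors are disks or rectangles on the face $x=l_x$, with a common constant binding coefficient $\kappa_a$. Let $\omega^2$, $\omega>0$, be a lower bound for the first nonzero Neumann eigenvalue of each of these planar sets. Then*
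$$\varepsilon\le\frac{\kappa_a}{D\,\omega\tanh(\omega l_x)}. \tag{13}$$
*If the receptors tile this face and all coefficients are those of [1], the right inequality in (8) also holds with $\mathcal N_k^0$ computed from the rates (6).*

*Proof:* The columns $(0,l_x)\times\Gamma_j$ are disjoint. In each, expand $g$ in the Neumann eigenfunctions of $\Gamma_j$. The constant mode does not contribute to the left-hand side of (7). The coefficient $u(x)$ of any other mode contributes to $\int|\nabla g|^2$ at least
$$\int_0^{l_x}(u'^2+\omega^2u^2)\,dx\ge\omega\tanh(\omega l_x)\,u(l_x)^2,$$
since the minimizer for given $u(l_x)$ is a multiple of $\cosh(\omega x)$. Summation gives (13).

For a tiling, functions on $X$ can be identified with those functions in the model of [1] whose bound part is constant on each tile. The identification preserves the norm and $\mathcal E$, and hence also the norm and energy of $k$ independent NTs. By the min–max principle, $\mathcal N_k^0$ for the tiling is at most $\mathcal N_k^0$ for the model of [1]. ∎

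The default parameters of [1] are $D=3.3\times10^{-4}\,\mu\mathrm m^2/\mu\mathrm s$, $l_x=20$ nm, and disks of radius $r=0.7$ nm. They correspond to an intrinsic binding coefficient of about $1.02\times10^{-4}\,\mu\mathrm m/\mu\mathrm s$. Taking $\omega=1.84/r$ in (13) gives $\varepsilon<1.2\times10^{-4}$ for any number and placement of disjoint disks. For these parameters, competition lowers none of the ordered decay rates by more than $0.012\%$.

## V. Conclusion

We have extended the modal description of the tripartite synapse to NTs that compete for individual receptors in a cleft of general shape. The single-molecule rates bound the entire many-molecule spectrum from below, up to a factor that is independent of the number of NTs and close to one for small receptors.

The results have several limitations. First, the eigenfunctions for $k\ge2$ are not given in closed form, and we do not control how the amplitudes and the remainder in (10) grow with $N$. Second, the upper bound on the higher rates requires $\delta<1$. Third, irreversible binding and the release of competing NTs from a single point are not covered. Finally, the comparison relies on two-state receptors and linear uptake, so multi-state receptors and saturable transporters remain open.

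## Appendix

### A. Proof of Proposition 1

*Spectrum.* If $\Gamma_0=\emptyset$, then $V_k$ is a closed subspace of a finite sum of spaces $H^1(\Omega^r)$, $0\le r\le k$. It embeds compactly in $\mathcal H_k$, so $L_k$ has compact resolvent.

Now let $\Gamma_0\ne\emptyset$, and set $L_0=0$ on $\mathbb R$. We claim that
$$\operatorname{spec}_{\rm ess}L_k\subset\kappa_*+\operatorname{spec}L_{k-1}. \tag{14}$$
Let $Z$ be a finite-dimensional subspace of $L^2(\Gamma_0^b,\nu)$, with orthogonal complement $Z^\perp$ in that space. Write $g=g'+g''$, where $g''$ is the projection of $g$ onto $Z^\perp$. In (2), replace $\mathcal E^J(g)$ by $\mathcal E^J(g')+\kappa_*\|g''\|^2$, and call the resulting form and operator $E_k^Z$ and $L_k^Z$.

This replacement omits only the term $-2\int_{\Gamma_0}\kappa_a\,g(y)g''(\pi y)\,d\sigma$. The trace operator is compact, so its component in $Z^\perp$ tends to zero in norm along increasing spaces $Z$ with dense union. Therefore, $|E_k^Z(f)-E_k(f)|\le o(1)\|f\|_{V_k}^2$, uniformly in $f$. This implies $(L_k^Z+1)^{-1}\to(L_k+1)^{-1}$ in norm [13, Ch. VI, §3].

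Decompose $\mathcal H_k$ by the number $l$ of tensor factors in $Z^\perp$. These factors do not affect receptor occupancy. On the $l$-th summand, $L_k^Z$ thus acts as $(T_{k-l}+l\kappa_*)\otimes I$, where $T_i$ is the operator of $E_i$ restricted to functions with no factor in $Z^\perp$. As above, $T_i$ has compact resolvent. Only the summands with $l\ge1$ contribute essential spectrum, and (14) holds for $L_k^Z$ and $L_{k-1}^Z$. The spectrum and the essential spectrum of bounded self-adjoint operators depend continuously on the operator in norm. Passing to the limit proves (14).

By induction, the spectrum of $L_k$ is countable, so $L_k$ has an orthonormal eigenbasis. By (14), the spectrum is discrete below $\kappa_*$. For $k=1$, the indicator of $\Gamma_0^b$ has Rayleigh quotient $\kappa_*$. Hence, the bottom of the spectrum is either an isolated eigenvalue below $\kappa_*$ or is attained by this indicator.

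*Time domain solution.* We use Lions' theorem [14, Ch. XVIII]: for $u_0\in\mathcal H_k$ and $F\in L^2(0,T;V_k')$, the problem $u'+L_ku=F$, $u(0)=u_0$, has a unique solution in $C([0,T];\mathcal H_k)\cap L^2(0,T;V_k)$, which depends continuously on the data. Applying it for $k=N,\dots,1$ gives existence and uniqueness. Testing (3) with an eigenfunction gives
$$\langle\rho_k(t),\psi_{k,n}\rangle=\binom Nk c_{k,n}e^{-\mu_{k,n}t}+\int_0^te^{-\mu_{k,n}(t-s)}\,b_k(\rho_{k+1}(s),\psi_{k,n})\,ds. \tag{15}$$

Let $\Pi_n$ project onto the first $n$ eigenfunctions. Define $\rho_k^{(n)}$ recursively by solving the $k$-th equation with right-hand side $b_k(\rho_{k+1}^{(n)},\cdot)$ and applying $\Pi_n$. Iterating (15) shows that $\rho_k^{(n)}$ is the stated partial sum of (5). The $\Pi_n$ are contractions converging strongly to the identity in both $\mathcal H_k$ and $V_k$. Continuous dependence and downward induction now give $\rho_k^{(n)}\to\rho_k$ in $C([0,T];\mathcal H_k)\cap L^2(0,T;V_k)$. ∎

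### B. A Comparison Inequality for Penalized Receptors

We first replace the exclusion of double occupancy by a penalty. Let $(Y,\nu)$ be $X$, possibly enlarged by finitely many points of unit mass that are not receptors. For $x\in Y^l$, let $\eta_j(x)$ be the number of coordinates equal to $j$. Fix $0<\tau\le1$ and put
$$w(x)=\prod_{j=1}^M\tau^{\max\{\eta_j(x)-1,\,0\}}.$$
Let $F_l$ be the space of symmetric functions in $L^2(Y^l,\nu_l)$, with inner product $(\cdot,\cdot)$. Since $\tau^l\le w\le1$, the inner product $\langle f,g\rangle_w=(f,wg)$ gives an equivalent norm. For $v\in L^2(Y)$, define
$$a(v):F_l\to F_{l-1},\qquad a(v)f=\int_Yv(x)f(x,\cdot)\,d\nu(x),$$
with $a(v)=0$ on $F_0=\mathbb R$. These operators are bounded and commute.

Let $\mathcal U\subset L^2(Y)$ be a closed subspace with orthonormal basis $(v_i)_{i\in I}$. Write $a_i=a(v_i)$ and $F_l(\mathcal U)=F_l\cap\mathcal U^{\otimes l}$. For a square-summable family $u=(u_i)_{i\in I}$ in $F_{k-1}(\mathcal U)$, define $\operatorname{div}_{\mathcal U}u\in F_k(\mathcal U)$ by
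$$\langle\operatorname{div}_{\mathcal U}u,f\rangle_w=\sum_{i\in I}\langle u_i,a_if\rangle_w\qquad\text{for all }f\in F_k(\mathcal U).$$

**Lemma 1.** *For every such $\mathcal U$ and $u$,*
$$\|\operatorname{div}_{\mathcal U}u\|_w^2\ge\sum_{i\in I}\|u_i\|_w^2+\sum_{i,l\in I}\langle a_lu_i,a_iu_l\rangle_w. \tag{16}$$

*Proof:* First let $\mathcal U=L^2(Y)$, and omit the subscript. Put $u(x;\zeta)=\sum_iv_i(x)u_i(\zeta)$. If $x^r$ denotes the configuration $x$ without its $r$-th coordinate, then
$$(\operatorname{div}u)(x)=\frac1{w(x)}\sum_{r=1}^ku(x_r;x^r)\,w(x^r).$$
Squaring and using symmetry gives
$$\begin{aligned}\|\operatorname{div}u\|_w^2={}&\int u(x;\zeta)^2\,\frac{w(\zeta)^2}{w(x,\zeta)}\,d\nu(x)\,d\nu_{k-1}(\zeta)\\&+\int u(x;y,\xi)\,u(y;x,\xi)\,\frac{w(x,\xi)w(y,\xi)}{w(x,y,\xi)}\,d\nu(x)\,d\nu(y)\,d\nu_{k-2}(\xi),\end{aligned}$$
where the second integral is absent for $k=1$. The right-hand side of (16) is the same expression with the two fractions replaced by $w(\zeta)$ and $w(\xi)$, respectively. The first fraction is at least $w(\zeta)$. The second equals $w(\xi)$ unless $x=y=j$ for a receptor $j$. In that case, it is at least $w(\xi)$ and multiplies $u(j;j,\xi)^2\ge0$. This proves (16) for the full space.

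For general $\mathcal U$, complete the basis by a basis $(v_i)_{i\in I'}$ of $\mathcal U^\perp$, and let $\nabla'f=(a_if)_{i\in I'}$ on $F_k$. The unweighted form $\sum_{i\in I'}(a_if,a_if)$ belongs to the operator that counts the tensor factors in $\mathcal U^\perp$. This operator has spectrum in $\{0,\dots,k\}$. Thus, $\nabla'$ is bounded, has closed range, and has kernel $F_k(\mathcal U)$. With the adjoint taken in the weighted inner products, $\nabla'^*\nabla'$ therefore maps onto the $w$-orthogonal complement of $F_k(\mathcal U)$.

Extend $u$ by zero on $I'$. The difference $\operatorname{div}u-\operatorname{div}_{\mathcal U}u$ lies in this complement, so it equals $\nabla'^*\nabla'g$ for some $g\in F_k$. Put $\hat u_i=u_i$ for $i\in I$ and $\hat u_i=-a_ig$ for $i\in I'$. Then $\operatorname{div}\hat u=\operatorname{div}_{\mathcal U}u$.

Apply the full-space inequality to $\hat u$. In the double sum, the terms with one index in $I$ and one in $I'$ vanish, because $a_lu_i=0$ for $i\in I$ and $l\in I'$. The terms with both indices in $I'$ equal $\|a_ia_lg\|_w^2\ge0$. Dropping these and the terms $\|\hat u_i\|_w^2$ with $i\in I'$ gives (16). ∎

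**Lemma 2.** *Let $\mathcal V=\operatorname{span}\{\phi_1,\dots,\phi_d\}\subset L^2(X)$ and $a_i=a(\phi_i)$. If $f\in F_k(\mathcal V)$ is $w$-orthogonal to every product mode in $F_k(\mathcal V)$ with rate less than $\Lambda$, then*
$$Q_w(f):=\sum_{i=1}^d\lambda_i\|a_if\|_w^2\ge\Lambda\|f\|_w^2 .$$

*Proof:* Assume $f\ne0$. Following the strategy of [10], we deform the inner product and $f$ together, and show that the squared norm is log-convex.

*Step 1: Deformation of the inner product.* On each $F_l(\mathcal V)$, let $L^0$ multiply every product mode by its rate. Then
$$a_iL^0=(L^0+\lambda_i)a_i. \tag{17}$$
Take $Y=X\sqcup\{z_1,\dots,z_d\}$, and define an isometry $U_t:\mathcal V\to L^2(Y)$ by
$$U_t\phi_i=e^{-\lambda_it}\phi_i+s_i\mathbf 1_{\{z_i\}},\qquad s_i=(1-e^{-2\lambda_it})^{1/2}.$$
Denote its tensor powers by $U_t$ as well, and put $\langle g,g'\rangle_t=\langle U_tg,U_tg'\rangle_w$. At $t=0$, this is the original weighted inner product. On $F_k(\mathcal V)$, we have
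$$\tau^k(g,g)\le\|g\|_t^2\le(g,g). \tag{18}$$

Sorting configurations by the coordinates that lie in $\{z_1,\dots,z_d\}$ gives the finite sum
$$\langle g,g'\rangle_t=\sum_{r\ge0}\frac1{r!}\sum_{i_1,\dots,i_r}s_{i_1}^2\cdots s_{i_r}^2\,\big\langle e^{-tL^0}a_{i_1}\cdots a_{i_r}g,\ e^{-tL^0}a_{i_1}\cdots a_{i_r}g'\big\rangle_w,$$
which is smooth in $t\ge0$. We differentiate it and move $L^0$ to the right using (17). Each index $i$ then contributes $2\lambda_is_i^2$ from the commutation and $2\lambda_i(1-s_i^2)$ from the derivative of $s_i^2$. Consequently,
$$\frac d{dt}\langle g,g'\rangle_t=-\langle L^0g,g'\rangle_t-\langle g,L^0g'\rangle_t+2\sum_i\lambda_i\langle a_ig,a_ig'\rangle_t. \tag{19}$$

Define $K_t$ on $F_k(\mathcal V)$ by $\langle K_tg,g'\rangle_t=\sum_i\lambda_i\langle a_ig,a_ig'\rangle_t$. Since $U_t$ is an isometry, $a(U_t\phi_i)U_t=U_ta_i$. Apply Lemma 1 with $\mathcal U=U_t\mathcal V$ and $u_i=\lambda_iU_ta_ig$, for which $\operatorname{div}_{\mathcal U}u=U_tK_tg$. We obtain
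$$\|K_tg\|_t^2\ge\sum_i\lambda_i^2\|a_ig\|_t^2+\sum_{i,l}\lambda_i\lambda_l\|a_ia_lg\|_t^2. \tag{20}$$

*Step 2: Log-convexity.* Define $f_t\in F_k(\mathcal V)$ by
$$\langle f_t,g\rangle_t=\langle f,e^{-tL^0}g\rangle_w\qquad\text{for all }g\in F_k(\mathcal V). \tag{21}$$
Then $f_0=f$, and $f_t\ne0$ because $e^{-tL^0}$ is invertible. The derivative of the right-hand side of (21) is $-\langle f_t,L^0g\rangle_t$. Comparison with (19) gives
$$\frac d{dt}f_t=(L^0-2K_t)f_t.$$
Put $\Phi(t)=\|f_t\|_t^2$ and $\Psi(t)=\langle K_tf_t,f_t\rangle_t=\sum_i\lambda_i\|a_if_t\|_t^2$. By (19), $\Phi'=-2\Psi$. Applying (19) to each $a_if_t$ and using (17) yields
$$\Psi'=2\sum_i\lambda_i^2\|a_if_t\|_t^2+2\sum_{i,l}\lambda_i\lambda_l\|a_ia_lf_t\|_t^2-4\|K_tf_t\|_t^2 .$$
By (20) and the Cauchy–Schwarz inequality,
$$\Psi'\le-2\|K_tf_t\|_t^2\le-2\Psi^2/\Phi .$$
Hence, $\Phi\Phi''\ge(\Phi')^2$. Thus, $\log\Phi$ is convex, and
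$$\Phi(t)\ge\Phi(0)\exp\big(-2t\,Q_w(f)/\|f\|_w^2\big). \tag{22}$$

*Step 3: Decay.* Set $g=f_t$ in (21). By the orthogonality hypothesis, only product modes with rate at least $\Lambda$ contribute. The product modes are orthogonal in $(\cdot,\cdot)$, so (18) gives
$$\Phi(t)\le\|f\|_w\,e^{-\Lambda t}(f_t,f_t)^{1/2}\le\|f\|_w\,e^{-\Lambda t}\tau^{-k/2}\Phi(t)^{1/2}.$$
Therefore, $\Phi(t)\le\tau^{-k}e^{-2\Lambda t}\Phi(0)$. Comparing this with (22) as $t\to\infty$ proves the lemma. The factor $\tau^{-k}$ does not affect the exponent. ∎

### C. Proof of Proposition 2

By the min–max principle, $\mathcal N_k(\Lambda)$ is the supremum of the dimensions of the subspaces of $V_k$ on which $E_k(f)<\Lambda\|f\|^2$ for all $f\ne0$. In this subsection, $Y=X$, and $\|f\|$ denotes the norm of the restriction of $f$ to $X_k$.

*Right inequality.* Suppose that $n=\mathcal N_k^0((1+\varepsilon)\Lambda)$ is finite and that such a subspace $W$ has dimension $n+1$. For symmetric functions on all of $X^k$, define
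$$Q(f)=\int_{X_{k-1}}\mathcal E\big(f(\cdot,\zeta)\big)\,d\nu_{k-1}(\zeta).$$
Values outside $X_k$ enter $Q$ only as $f(j,\zeta)$ with $j\in J(\zeta)$, and they are not differentiated. Hence, $Q$ is continuous on
$$\widehat V=V_k\oplus L^2_{\rm sym}(X^k\setminus X_k).$$

We extend each $f\in W$ to $\hat f\in\widehat V$. For $\zeta\in X_{k-1}$ and $j\in J(\zeta)$, let $\hat f(j,\zeta)$ be the $\kappa_a$-weighted mean of $f(\cdot,\zeta)$ over $\Gamma_j$. Such a configuration determines $j$, and determines $\zeta$ up to order. The prescription therefore extends consistently to all its permutations. On the remaining configurations outside $X_k$, set $\hat f=0$. The extension is linear. The terms in $Q(\hat f)$ that are absent from $E_k(f)$ are bounded by (7), so
$$Q(\hat f)\le(1+\varepsilon)E_k(f)<(1+\varepsilon)\Lambda\|\hat f\|^2\qquad(f\ne0). \tag{23}$$

Finite combinations of product modes are dense in $\widehat V$. Indeed, they are dense in the form domain of $k$ independent NTs, for which they form an eigenbasis. This domain embeds continuously in $\widehat V$. The embedding is dense because the Sobolev conditions apply separately to each piece of $X^k$ obtained by assigning every coordinate to $\Omega$, to $\Gamma_0^b$, or to a given receptor, and $X_k$ is a union of such pieces.

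Approximating the extensions of a basis of $W$, we obtain an $(n+1)$-dimensional space $W'\subset F_k(\mathcal V)$, for some finite $d$, on which $Q(f)<(1+\varepsilon)\Lambda\|f\|^2$ for all $f\ne0$. For $f\in F_k(\mathcal V)$, we have $\mathcal E(f(\cdot,\zeta))=\sum_i\lambda_i(a_if)(\zeta)^2$. As $\tau\to0$, the weight $w$ on $X^l$ tends to the indicator of $X_l$. Thus, $Q_w\to Q$ and $\|\cdot\|_w\to\|\cdot\|$ on the finite-dimensional space $W'$. For small $\tau>0$,
$$Q_w(f)<(1+\varepsilon)\Lambda\|f\|_w^2\qquad\text{for all }f\in W'\setminus\{0\}.$$
At most $n$ product modes have rate less than $(1+\varepsilon)\Lambda$, so some nonzero $f\in W'$ is $w$-orthogonal to all of them. This contradicts Lemma 2.

*Left inequality.* We may assume $\delta<1$. Let $f\ne0$ be a finite combination of product modes with rates less than $(1-\delta)\Lambda$. Restriction to $X_k$ only removes nonnegative terms from the energy of independent NTs, so
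$$E_k(f)<(1-\delta)\Lambda\,(f,f).$$
Every factor $\phi_i$ occurring in $f$ satisfies $\lambda_i<\Lambda-(k-1)\lambda_1$. On the span of these factors, the functional $g\mapsto\sqrt{m_j}\,g(j)$ has squared norm at most $q_j$. The configurations in which two specified coordinates both equal $j$ therefore contribute at most $q_j^2(f,f)$ to $(f,f)$. Summing over the pairs of coordinates and over $j$ gives $\|f\|^2\ge(1-\delta)(f,f)$. Restriction is thus injective on these combinations, and $E_k(f)<\Lambda\|f\|^2$. The min–max principle gives the left inequality in (8).

Finally, let $\Gamma_0=\emptyset$. If $\mu_{k,n}<\Lambda$, the right inequality in (8) gives $\Lambda_{k,n}<(1+\varepsilon)\Lambda$. Letting $\Lambda$ decrease to $\mu_{k,n}$ proves (9). ∎
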